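\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}

\title{An elementary proof of double robustness and efficiency\\ for marginal structural quantile models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marginal structural quantile model (MSQM) relates the quantiles of a potential outcome to a sequence of treatments. Cheng, Hu and Li proposed a doubly robust estimator for this model, together with a smoothed version. They showed that the two are asymptotically equivalent and normal if one of two sets of working models is correct, and efficient if both are. We give a short, self-contained proof of this theorem under explicit regularity conditions. We treat the bandwidth as one more coordinate of the parameter, so that the unsmoothed equation is the case of bandwidth zero. One union bound based on Chebyshev's inequality then yields consistency, the root-$n$ rate and the linear expansion of both estimators. The efficient influence function follows by applying double robustness twice and subtracting. The proof uses no chaining, no kernel estimate of a Jacobian and no tangent space projection. It also allows a data-dependent bandwidth with no lower bound.
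\end{abstract}

\section{Introduction}

A treatment given over several periods can move the tails of an outcome distribution differently from its center. The marginal structural quantile model (MSQM) of Hogan and Lee (2004) describes such effects. Cheng, Hu and Li (2022), henceforth CHL, found the efficient influence function (EIF) of its parameter and built a doubly robust estimating equation from it. That equation is discontinuous, so they also smoothed it, following Heller (2007). Their main result, Theorem 2, gives the equivalence, asymptotic normality and local efficiency of the two resulting estimators.

The available arguments for results of this kind treat three problems separately. For an unsmoothed equation, one proves consistency and then stochastic equicontinuity, either directly (Huber, 1967) or through entropy bounds (Pakes and Pollard, 1989). For a smoothed equation, one usually differentiates the sample equation. Thus de Castro et al.\ (2019) need a uniform law of large numbers, a central limit theorem for a triangular array, and convergence of a kernel Jacobian. Fernandes, Guerre and Horta (2021) allow data-dependent bandwidths in linear quantile regression by using a concentration inequality and a lower bound on the bandwidth. Efficiency calls for a third calculation, for which CHL follow Bickel et al.\ (1993).

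In this article, we prove all three parts of the theorem, and the EIF formula on which the last part rests, from two observations. First, the bandwidth $\tau$ can be placed on the same grid as the parameters, in the Chebyshev argument of Huber (1967, Lemma 3). The extra grid points add a failure probability of order $n^{1/2}\tau^2$, which vanishes under the condition $n\tau^4\to0$ that CHL already impose. This gives one expansion, valid on the whole parameter space and down to $\tau=0$, so neither smoothing nor consistency needs its own stochastic argument. Second, double robustness under two different laws gives an exact formula for the change in the target moment, and the EIF can be read from it.

The other ingredients are classical. The algebra of double robustness is due to Robins, Rotnitzky and Zhao (1994), van der Laan and Robins (2003) and Bang and Robins (2005). Stacking the nuisance equations is standard (Newey and McFadden, 1994), as are the convolution view of smoothing and its bias calculation (Kaplan and Sun, 2017; Fernandes et al., 2021). The general link between robustness, orthogonality and influence functions is also known (Robins and Rotnitzky, 2001; Chen, Kennedy and Balakrishnan, 2026).

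\section{Marginal Structural Quantile Model}

We observe $n$ independent copies of $O=(L_1,A_1,\dots,L_K,A_K,Y)$ with law $P$. Here $L_k$ is a covariate vector, $A_k\in\{0,1\}$ is a treatment and $Y$ is a continuous outcome. Bars denote histories, as in $\bar A_k=(A_1,\dots,A_k)$. We write $Pf$ for the expectation of $f(O)$, $\Pn f$ for its sample mean, and $|\cdot|$ for the Euclidean norm.

Let $Y_a$ be the potential outcome under the regimen $a=(a_1,\dots,a_K)$, and let $Z$ be a subvector of $L_1$. Fix $q\in(0,1)$. The MSQM represents the $q$-th quantile of $Y_a$ given $Z$ by a smooth function $h^a=h(a,Z;\theta)$ of $\theta\in\mathbb R^p$. For a given weight $\rho$, put $d^a=\rho(a,Z)\,\partial h^a/\partial\theta$. As in CHL, the target $\theta_0$ is defined as the zero of
\begin{equation}\label{target}
m(\theta)=E\sum_a d^a\{\I(Y_a\le h^a)-q\}.
\end{equation}
Their identifying assumptions are the following, for all $a$ and $k$: (A1) $Y=Y_a$ on $\{\bar A_K=a\}$; (A2) $Y_a$ and $A_k$ are independent given $\bar L_k$ and $\bar A_{k-1}=\bar a_{k-1}$; (A3) the propensity score $\pi_k^a=P(A_k=a_k\mid \bar A_{k-1}=\bar a_{k-1},\bar L_k)$ is positive almost surely on $\{\bar A_{k-1}=\bar a_{k-1}\}$; and (A4) $m$ has exactly one zero.

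\section{Inverse Probability Weights and Iterative Conditional Regression}\label{sec:models}

\subsection{Propensity score models}

Given positive working propensity scores $\tilde\pi_k^a$, which are functions of $\bar L_k$, define
\[
W_0^a=1,\qquad W_k^a=\frac{\I(\bar A_k=\bar a_k)}{\tilde\pi_1^a\cdots\tilde\pi_k^a},\quad k=1,\dots,K.
\]
The model $\mathcal M_{ps}$ specifies the $\tilde\pi_k^a$ up to a Euclidean parameter $\alpha$, which is estimated from the score equations. If $\mathcal M_{ps}$ is correct, the scores have mean zero at the true $\alpha$.

\subsection{Outcome distribution models}

Let $F_k^a(y)=P(Y_a\le y\mid\bar A_k=\bar a_k,\bar L_k)$ for $1\le k\le K$. Set $L_{K+1}=Y$ and $F_{K+1}^a(y)=\I(Y\le y)$. For $0\le k\le K$,
\begin{equation}\label{cond}
F_{k+1}^a(y)=P(Y_a\le y\mid \bar A_k,\bar L_{k+1})\quad\text{on }\{\bar A_k=\bar a_k\}.
\end{equation}
This is (A1) when $k=K$, and follows from (A2) and (A3) otherwise. By the tower property,
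\begin{equation}\label{rec}
F_k^a(y)=E\{F_{k+1}^a(y)\mid\bar A_k=\bar a_k,\bar L_k\},\qquad
m(\theta)=P\sum_a d^a\{F_1^a(h^a)-q\}.
\end{equation}
These formulas involve only observed variables. We use them to define $F_k^a$ and $m$ under any law of $O$ that satisfies (A3).

The model $\mathcal M_{om}$ specifies a working distribution function $\Psi_k^a(y)=\Psi_k(y,a,\bar L_k;\beta_k)$ for each $F_k^a$, $k\le K$. We always set $\Psi_{K+1}^a=F_{K+1}^a$. The iterative conditional regression of CHL estimates $\beta=(\beta_1,\dots,\beta_K)$ from the estimating functions
\begin{equation}\label{icr}
\sum_a\I(\bar A_k=\bar a_k)\int u_k(y,a,\bar L_k;\beta_k)\,d\Psi_{k+1}^a(y),\qquad k=1,\dots,K.
\end{equation}
Here $u_k$ is an unbiased complete-data estimating function, such as a score: $\sum_a\I(\bar A_k=\bar a_k)u_k(Y_a,a,\bar L_k;\beta_k)$ has mean zero at the true $\beta_k$. If $\mathcal M_{om}$ is correct, then \eqref{cond} shows that \eqref{icr}, at the true $\beta$, is the conditional expectation of this sum given $(\bar A_k,\bar L_{k+1})$. It therefore has mean zero too.

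Write $\eta=(\alpha,\beta)$, and let $V_\eta$ be the vector formed by the propensity model scores and the functions \eqref{icr}.

\section{Doubly Robust Estimation and Inference}

For working nuisance functions $(\tilde\pi,\Psi)$, the estimating function of CHL is
\begin{equation}\label{form1}
U_\theta(\tilde\pi,\Psi)=\sum_a d^a\Big[\Psi_1^a(h^a)-q+\sum_{k=1}^K W_k^a\{\Psi_{k+1}^a(h^a)-\Psi_k^a(h^a)\}\Big].
\end{equation}
Put $X=(\bar A_K,\bar L_K)$ and $h_\theta=h(\bar A_K,Z;\theta)$. Collecting the coefficient of each $\Psi_k^a$ gives $U_\theta(\tilde\pi,\Psi)=w\,\I(Y\le h_\theta)+g$, where
\begin{equation}\label{form2}
w=\sum_a d^aW_K^a,\qquad
g=-\sum_a d^a\Big\{q+\sum_{k=1}^K(W_k^a-W_{k-1}^a)\Psi_k^a(h^a)\Big\}.
\end{equation}
Both $w$ and $g$ are functions of $X$. Under the working models they depend on $\xi=(\theta,\eta)$, and we write $w_\xi$ and $g_\xi$.

Our regularity conditions involve envelopes $M(O)\ge H(X)\ge1$ and $B(X)\ge1$ with $P(M^2HB)<\infty$.
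\begin{itemize}
\item[(R1)] The parameter $\xi=(\theta,\alpha,\beta)$ ranges over a product $\Xi$ of three compact sets. The equation $PV_\eta=0$ has a unique solution $\eta_0=(\alpha_0,\beta_0)$, and $\xi_0=(\theta_0,\eta_0)$ is interior to $\Xi$. The matrices $C=-\partial m/\partial\theta^T$ at $\theta_0$ and $J=\partial PV_\eta/\partial\eta^T$ at $\eta_0$ are nonsingular.
\item[(R2)] As functions of $\xi\in\Xi$, each of $d^aW_k^a$ $(0\le k\le K)$, $g_\xi$ and $V_\eta$ is bounded by $M$ and $M$-Lipschitz, and $h_\theta$ is $H$-Lipschitz. All are almost surely differentiable at $\xi_0$.
\item[(R3)] The distribution function $F_X$ of $Y$ given $X$ has a density $f_X\le B$, and for all real $v$,
\[
|F_X(h_{\theta_0}+v)-F_X(h_{\theta_0})-f_X(h_{\theta_0})v|\le Bv^2.
\]
\end{itemize}
The derivatives in (R1) exist by Lemmas \ref{dr} and \ref{bounds} of Appendix A. Efficiency refers to the parameter defined by \eqref{target} in the nonparametric model for $O$.

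\begin{theorem}[CHL, Theorem 1]\label{eif}
Assume (A1)--(A4). Assume also (R1)--(R3) with the nuisance functions fixed at their true values $(\pi,F)$, so that $\eta$ and $V$ are absent. Then the EIF of $\theta_0$ is $\varphi_{\rm eff}=C^{-1}U_{\theta_0}(\pi,F)$, and the efficiency bound is $P(\varphi_{\rm eff}\varphi_{\rm eff}^T)$.
\end{theorem}

The proof is in Appendix B. To smooth the estimating function, take a distribution function $\K$ that satisfies condition (B1) of CHL: it has a symmetric density with a finite second moment. For $\tau\ge0$, define
\begin{equation}\label{smooth}
U_{\xi,\tau}=w_\xi\int\I(Y\le h_\theta-\tau u)\,d\K(u)+g_\xi.
\end{equation}
The integral is $\K\{(h_\theta-Y)/\tau\}$ if $\tau>0$ and $\I(Y\le h_\theta)$ if $\tau=0$. Hence both estimators of CHL come from solutions $\hat\xi=(\hat\theta,\hat\eta)\in\Xi$ of
\begin{equation}\label{ee}
\Pn U_{\hat\xi,\tau}=o_p(n^{-1/2}),\qquad \Pn V_{\hat\eta}=o_p(n^{-1/2}).
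\end{equation}
A bandwidth $\tau=\tau_n$ gives the smoothed estimator $\hat\theta^{\rm DR}$, and $\tau=0$ gives the unsmoothed estimator $\hat\theta^{\rm DR*}$. We allow approximate solutions because a discontinuous equation need not have an exact one. Condition (B2) of CHL asks that $n\tau_n\to\infty$ and $n\tau_n^4\to0$. We need only the second requirement.

\begin{theorem}[CHL, Theorem 2]\label{main}
Assume (A1)--(A4), (B1) and (R1)--(R3), and let at least one of $\mathcal M_{ps}$ and $\mathcal M_{om}$ be correct. Let $\tau_n\ge0$ be a possibly data-dependent bandwidth with $n\tau_n^4=o_p(1)$. Define
\[
\Gamma=\frac{\partial\, PU_{\xi,0}}{\partial\eta^T}\Big|_{\xi=\xi_0},\qquad
\varphi=C^{-1}\big(U_{\xi_0,0}-\Gamma J^{-1}V_{\eta_0}\big),\qquad
\Sigma^{\rm DR}=P(\varphi\varphi^T).
\]
Then $P\varphi=0$, and each of $\hat\theta^{\rm DR}$ and $\hat\theta^{\rm DR*}$ equals $\theta_0+\Pn\varphi+o_p(n^{-1/2})$. Moreover:
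\begin{itemize}
\item[(i)] $\sqrt n(\hat\theta^{\rm DR}-\hat\theta^{\rm DR*})=o_p(1)$;
\item[(ii)] both $\sqrt n(\hat\theta^{\rm DR}-\theta_0)$ and $\sqrt n(\hat\theta^{\rm DR*}-\theta_0)$ have the limit law $N(0,\Sigma^{\rm DR})$;
\item[(iii)] if both models are correct, then $\varphi=\varphi_{\rm eff}$, so both estimators attain the efficiency bound.
\end{itemize}
\end{theorem}

The proof is in Appendix C. The theorem applies directly to the bandwidth $\hat\sigma n^{-0.26}$ recommended by CHL, for any scale estimate $\hat\sigma=O_p(1)$. It does not require $h$ to be linear, the weights to be bounded, or the MSQM to be correctly specified.

\begin{remark}
CHL place their regularity conditions and proofs in Web Appendices that were not available to us, so we have not compared (R1)--(R3) with their list item by item. Ours are identification, smoothness and moment conditions of the usual kind, and they assume nothing about the convergence of an estimator or an empirical process. Condition (R3) holds if $f_X$ is bounded by $B$ and $B$-Lipschitz. For a linear MSQM with bounded $\rho$ and covariates, logistic propensity scores, and Gaussian linear regressions with log-linear variances fitted by their scores, (R2) holds with constant $H$ and with $M$ a multiple of $1+Y^2$.

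Two other common formulations are covered. If consistency of $\hat\xi$ is assumed, $\Xi$ can be taken to be an arbitrarily small neighborhood of $\xi_0$. If $\hat\eta$ is assumed to be asymptotically linear with a square-integrable influence function $\phi$, and consistent under a correct model, the proof applies with $V_\eta=\phi-(\eta-\eta_0)$.
\end{remark}

\section{Discussion}

The condition $n\tau_n^4\to0$ enters the proof twice: it makes the smoothing bias negligible, and it pays for the grid points in the bandwidth direction. A lower bound on $\tau_n$ never arises, because only the population equation is differentiated. Consistency of a sandwich variance estimator based on the sample Jacobian is a separate question, which is not part of the theorem and is not treated here. The grid argument relies on the finite dimension of $\eta$, whereas the derivation of the EIF involves no working models.

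\appendix
\section*{Appendix A: Three Lemmas}

Throughout, $c$ denotes a finite constant that may change from line to line.

\begin{lemma}[Double robustness]\label{dr}
Let $P$ be any law of $O$ satisfying (A3), with $F$ and $m$ given by \eqref{rec}. Suppose every $d^aW_k^a$ is integrable. If $\Psi=F$ or $\tilde\pi=\pi$, then $PU_\theta(\tilde\pi,\Psi)=m(\theta)$.
\end{lemma}

\begin{proof}
Let $\Psi=F$. By \eqref{rec}, the $k$-th term of the inner sum in \eqref{form1} has conditional mean zero given $(\bar A_k,\bar L_k)$, and the remaining terms have mean $m(\theta)$.

Let $\tilde\pi=\pi$. Then $E(W_k^a\mid\bar A_{k-1},\bar L_k)=W_{k-1}^a$, so every term of \eqref{form2} that contains $\Psi$ has mean zero. We may therefore replace $\Psi$ by $F$ and apply the first case.
\end{proof}

Stack the estimating functions as $G_z=(U_{\xi,\tau},V_\eta)$, where $z=(\xi,\tau)\in T=\Xi\times[0,1]$. Put $z_0=(\xi_0,0)$ and $\mu(\xi)=PG_{(\xi,0)}$.

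\begin{lemma}[Oscillation and bias]\label{bounds}
Assume (B1), (R2) and (R3), with $\Xi$ compact.
\begin{itemize}
\item[(a)] For each $z\in T$ and $\delta>0$ there is a function $D_{z,\delta}(O)$ such that $|G_{z'}-G_z|\le D_{z,\delta}$ for all $z'\in T$ with $|z'-z|\le\delta$, and $PD_{z,\delta}+PD_{z,\delta}^2\le c\delta$.
\item[(b)] On $T$, $|PG_{(\xi,\tau)}-\mu(\xi)|\le c(\tau^2+\tau^{1/2}|\xi-\xi_0|)$.
\item[(c)] The map $\mu$ is continuous on $\Xi$ and differentiable at $\xi_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $\delta$ is at most the diameter of $T$. Moving from $z$ to $z'$ shifts the threshold $h_\theta-\tau u$ in \eqref{smooth} by at most $\delta(H+|u|)$. So we can take
\[
D_{z,\delta}=cM\delta+|w_\xi|\,\Omega,\qquad
\Omega=\int\I\{|Y-h_\theta+\tau u|\le\delta(H+|u|)\}\,d\K(u).
\]
Since $0\le\Omega\le1$ and $f_X\le B$, we have $E(\Omega^2\mid X)\le E(\Omega\mid X)\le cHB\delta$. The weight $w_\xi$ is a function of $X$ bounded by $M$. Hence $PD_{z,\delta}+PD_{z,\delta}^2\le c\delta P(M^2HB)$.

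(b) Put $\Delta=|\xi-\xi_0|$. The only nonzero block of the difference is
\[
P\Big[w_\xi\int\{F_X(h_\theta-\tau u)-F_X(h_\theta)\}\,d\K(u)\Big].
\]
Expand both values of $F_X$ about $h_{\theta_0}$ by (R3). The linear part, $-f_X(h_{\theta_0})\tau u$, integrates to zero by (B1). The remainders integrate to at most $cB(\tau^2+H^2\Delta^2)$. Since $H\le M$, the difference is at most $c(\tau^2+\Delta^2)$. By (a) it is also at most $c\tau$. Finally, $\min(\tau,\tau^2+\Delta^2)\le\tau^2+\min(\tau,\Delta^2)\le\tau^2+\tau^{1/2}\Delta$.

(c) We have $\mu(\xi)=P\big(w_\xi F_X(h_\theta)+g_\xi,\;V_\eta\big)$. The integrand is almost surely differentiable at $\xi_0$ and has the integrable Lipschitz constant $cMHB$. Dominated convergence gives the claim.
\end{proof}

\begin{lemma}[Inversion]\label{inv}
Let $\nu$ be a continuous map from a compact subset of $\mathbb R^N$ to $\mathbb R^N$. Suppose its only zero is an interior point $x_0$, at which it has a nonsingular derivative $\dot\nu$. Let $t_n\to0$ with $t_n\ne0$, and let $R_n=O_p(1)$. If
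\[
\nu(x_n)+t_nR_n=o_p(|t_n|+|x_n-x_0|),
\]
then $(x_n-x_0)/t_n=-\dot\nu^{-1}R_n+o_p(1)$.
\end{lemma}

\begin{proof}
There is $\lambda>0$ with $|\nu(x)|\ge\lambda|x-x_0|$ for all $x$. This holds near $x_0$ by nonsingularity, and elsewhere by compactness. Thus $\{\lambda-o_p(1)\}|x_n-x_0|\le O_p(|t_n|)$, so $x_n-x_0=O_p(|t_n|)$. Now substitute $\nu(x_n)=\dot\nu(x_n-x_0)+o_p(|t_n|)$ into the hypothesis.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{eif}}

Let $s(O)$ be bounded with $Ps=0$. For small $|t|$, the laws $dP_t=(1+ts)\,dP$ form a submodel with score $s$. Let $\pi^t$ and $m_t$ denote $\pi$ and $m$ under $P_t$. By Bayes' formula,
\[
\frac{(\pi^t)_k^a}{\pi_k^a}
=\frac{1+tE(s\mid\bar A_k=\bar a_k,\bar L_k)}{1+tE(s\mid\bar A_{k-1}=\bar a_{k-1},\bar L_k)}=1+O(t)
\]
uniformly. In particular, $P_t$ satisfies (A3), and the weighted terms $d^aW_k^a$ built from $\pi^t$ are bounded by $cM$.

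The pair $(\pi^t,F)$ has the correct propensity scores under $P_t$ and the correct outcome distributions under $P$. Apply Lemma \ref{dr} under each law and subtract:
\begin{equation}\label{exact}
m_t(\theta)-m(\theta)=(P_t-P)\,U_\theta(\pi^t,F)=t\,P\{s\,U_\theta(\pi^t,F)\}.
\end{equation}
Write $U_*=U_{\theta_0}(\pi,F)$. By \eqref{form1}, $|U_\theta(\pi^t,F)-U_\theta(\pi,F)|\le cM|t|$. By Lemma \ref{bounds}(a), $P|U_\theta(\pi,F)-U_*|\le c|\theta-\theta_0|$. Hence, uniformly in $\theta$,
\begin{equation}\label{path}
m_t(\theta)=m(\theta)+tP(sU_*)+O(t^2+|t|\,|\theta-\theta_0|).
\end{equation}

For small $|t|$, $m_t$ has a zero. Indeed, it is continuous by \eqref{rec} and dominated convergence, because $Y$ has a conditional density under $P_t$ as well. By \eqref{path} and the definition of $C$, the map $\theta\mapsto\theta+C^{-1}m_t(\theta)$ sends a small closed ball about $\theta_0$ into itself, so Brouwer's fixed point theorem applies.

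For any choice of zeros $\theta_t$, equation \eqref{path} and Lemma \ref{inv} with $\nu=m$ give
\[
\lim_{t\to0}\frac{\theta_t-\theta_0}{t}=P(s\,C^{-1}U_*).
\]
The function $C^{-1}U_*$ is square integrable, and it has mean zero by Lemma \ref{dr}. It is therefore a gradient of the parameter. The scores $s$ are dense in the mean-zero subspace of $L_2(P)$, so it is the only mean-zero gradient, and hence the EIF. \qed

\section*{Appendix C: Proof of Theorem \ref{main}}

The following lemma is Huber's (1967) argument with the bandwidth added to the grid.

\begin{lemma}[Uniform expansion]\label{grid}
Let $b_n\in[0,1]$ be constants with $nb_n^4\to0$. Uniformly over $\xi\in\Xi$ and $0\le\tau\le b_n$,
\begin{equation}\label{master}
\Pn G_{(\xi,\tau)}=\mu(\xi)+(\Pn-P)G_{z_0}+o_p(n^{-1/2}+|\xi-\xi_0|).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{bounds}(b), it suffices to show that $(\Pn-P)(G_z-G_{z_0})$ is uniformly of the order of the remainder in \eqref{master}.

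Fix $\varepsilon\in(0,1)$, and let $c_\varepsilon$ denote constants that may depend on it. For each $r=2^jn^{-1/2}$, $j=0,1,\dots$, let
\[
T_r=\{(\xi,\tau)\in T:\ |\xi-\xi_0|\le r,\ \tau\le b_n\}.
\]
Choose at most $c_\varepsilon(1+b_n/r)$ grid points in $T_r$ such that every point of $T_r$ is within $\varepsilon r$ of one of them. At a grid point $z$, both $G_z-G_{z_0}$ and $D_{z,\varepsilon r}$ have second moment at most $c(r+b_n)$, by Lemma \ref{bounds}(a).

Consider the event that, for some $r$ and some grid point of $T_r$, the sample mean of one of these two functions differs from its expectation by more than $\varepsilon r$. By Chebyshev's inequality, its probability is at most
\[
c_\varepsilon\sum_r\Big(1+\frac{b_n}r\Big)\frac{r+b_n}{nr^2}
\le 2c_\varepsilon\sum_r\Big(\frac1{nr}+\frac{b_n^2}{nr^3}\Big)
\le 4c_\varepsilon\big(n^{-1/2}+n^{1/2}b_n^2\big)\longrightarrow0.
\]
Outside this event, any $z'\in T_r$ and its nearest grid point $z$ satisfy
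\[
|(\Pn-P)(G_{z'}-G_{z_0})|\le|(\Pn-P)(G_z-G_{z_0})|+(\Pn+P)D_{z,\varepsilon r}
\le2\varepsilon r+2PD_{z,\varepsilon r}\le c\varepsilon r,
\]
with $c$ free of $\varepsilon$. The smallest $r$ with $z'=(\xi',\tau')\in T_r$ is at most $2(n^{-1/2}+|\xi'-\xi_0|)$. Since $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\noindent\emph{The population equation.} One block of $V_\eta$ depends only on $\alpha$, and the other only on $\beta$. By Section \ref{sec:models}, the block of a correct model has mean zero at that model's true parameter. By the uniqueness in (R1), this parameter is the corresponding component of $\eta_0$. Lemma \ref{dr} therefore gives $\mu(\theta,\eta_0)=(m(\theta),0)$ for all $\theta$. By (A4) and (R1), $\xi_0$ is the only zero of $\mu$, and the derivative there is the nonsingular matrix
\[
\dot\mu=\begin{pmatrix}-C&\Gamma\\0&J\end{pmatrix}.
\]
In particular, $PG_{z_0}=0$ and $P\varphi=0$. Since $|G_{z_0}|\le cM$, we also have $\sqrt n\,\Pn G_{z_0}=O_p(1)$.

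\medskip
\noindent\emph{Parts (i) and (ii).} Since $n^{1/4}\tau_n=o_p(1)$, there are constants $b_n\in[0,1]$ with $nb_n^4\to0$ and $\Pr(\tau_n\le b_n)\to1$. For either $\tau=\tau_n$ or $\tau=0$, equations \eqref{ee} and \eqref{master} give
\[
\mu(\hat\xi)+\Pn G_{z_0}=o_p(n^{-1/2}+|\hat\xi-\xi_0|).
\]
Lemma \ref{inv} with $\nu=\mu$ and $t_n=n^{-1/2}$ yields
\[
\hat\xi=\xi_0-\dot\mu^{-1}\Pn G_{z_0}+o_p(n^{-1/2}).
\]
(Conversely, \eqref{master} shows that $\xi_0-\dot\mu^{-1}\Pn G_{z_0}$ satisfies \eqref{ee}, so solutions exist.) The first block reads $\hat\theta=\theta_0+\Pn\varphi+o_p(n^{-1/2})$. This expansion is the same for both estimators, which proves (i). The central limit theorem gives (ii).

\medskip
\noindent\emph{Part (iii).} Let both models be correct. By Lemma \ref{dr}, $PU_{\xi,0}=0$ at $\xi=(\theta_0,\alpha,\beta_0)$ for every $\alpha$, and at $\xi=(\theta_0,\alpha_0,\beta)$ for every $\beta$. Hence $\Gamma=0$ and $\varphi=C^{-1}U_{\theta_0}(\pi,F)$. Fixing $\eta=\eta_0$ in (R1)--(R3) gives the hypotheses of Theorem \ref{eif}. Thus $\varphi=\varphi_{\rm eff}$, and $\Sigma^{\rm DR}$ is the efficiency bound. \qed

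\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Chen, Y., Kennedy, E. H. and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

Cheng, C., Hu, L. and Li, F. (2022). Doubly robust estimation and sensitivity analysis for marginal structural quantile models. arXiv:2210.04100.

de Castro, L., Galvao, A. F., Kaplan, D. M. and Liu, X. (2019). Smoothed GMM for quantile models. \emph{Journal of Econometrics} 213, 121--144.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. \emph{Journal of Business \& Economic Statistics} 39, 338--357.

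Heller, G. (2007). Smoothed rank regression with censored data. \emph{Journal of the American Statistical Association} 102, 552--559.

Hogan, J. W. and Lee, J. Y. (2004). Marginal structural quantile models for longitudinal observational studies with time-varying treatment. \emph{Statistica Sinica} 14, 927--944.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability} 1, 221--233.

Kaplan, D. M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. \emph{Econometric Theory} 33, 105--157.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.

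Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer'' by P. J. Bickel and J. Kwon. \emph{Statistica Sinica} 11, 920--936.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer.

\endgroup
\end{document}
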